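\documentclass[12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title[Trimming and the oracle rate]{Threshold selection by trimming attains the oracle rate for most sample sizes in censored heavy-tailed data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the choice of the threshold for the Hill estimator of a positive extreme value index, from i.i.d.\ data that may be randomly right-censored. We take the lowest threshold whose lower-trimmed trajectory stays inside a band. The width constant of the band must exceed an absolute constant. The only assumption on the tails is that the population version of the estimator converges, which holds whenever both tails are of Pareto type. The benchmark is the best trade-off between the standard deviation and the monotone envelope of the bias. With any prescribed probability, the error is within a factor $x$ of this benchmark at all sample sizes outside a set of logarithmic density at most $\kappa e^{-x^2/\kappa}$. No estimator can improve on this bound for all tails, apart from its constants, even with complete data. Hence, for any given distribution, the iterated logarithm known as the price of adaptation has to be paid only at rare sample sizes. The same rule also attains the adaptive minimax rate.
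\end{abstract}

\keywords{extreme value index; right-censored data; trimming; threshold selection; oracle inequality}
\maketitle

\section{Introduction}

Tail estimation from right-censored data goes back to \cite{BGDF,EFG}, and many estimators are now available, see for instance \cite{WW,BWW,BR,NGM}. Each of them needs a threshold, and how to choose it remains a central difficulty even for complete data \cite{BD}. Bladt, Albrecher and Beirlant \cite{BAB20,BAB21} observed that lower-trimmed Hill statistics, plotted against the amount of trimming, are nearly flat at a good threshold. They derived a selection method from the expected variance of these trajectories under a second-order condition, but did not prove a guarantee for the selected estimator. Here we ask how much flatness can achieve when no second-order condition is available.

Let $X_1,\dots,X_n\ge1$ be i.i.d.\ with
\[
1-F(x)=x^{-1/\xi}\ell(x),\qquad \xi>0,
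\]
where $\ell$ is slowly varying. Let $C_1,\dots,C_n\in[1,\infty]$ be i.i.d.\ with distribution function $G$, independent of the $X_i$. The data are
\[
Z_i=\min\{X_i,C_i\},\qquad e_i=1\{X_i\le C_i\},\qquad i=1,\dots,n.
\]
Put $Y_i=e_i\log Z_i$, with order statistics $Y_{1,n}\le\dots\le Y_{n,n}$, and
\begin{equation}\label{hill}
H_k=\frac1k\sum_{i=1}^n(\log Z_i-Y_{n-k,n})_+,\qquad 1\le k<n .
\end{equation}
If there are more than $k$ non-censored observations and no ties, this is the censored Hill estimator of \cite{BGDF,EFG} with the $(k+1)$th largest non-censored observation as threshold. Thus $k$ counts the \emph{non-censored} exceedances. Without censoring, $H_k$ is the classical Hill estimator.

The population version of $H_k$ is $h(k/n)$, where for $v>0$
\[
h(v)=\frac1v\,\E\big(\log Z_1-Q(v)\big)_+,\qquad Q(v)=\inf\{t\ge0:\Prob(Y_1>t)\le v\}.
\]
All that we use about the model is
\begin{equation}\label{H}
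h(v)\to\xi\quad\text{as }v\downarrow0 .
\end{equation}
It implies that $L=\sup_{v>0}h(v)/\xi$ is finite. Condition \eqref{H} holds in the following two cases, in which we write $S(t)=\Prob(\log Z_1>t)$.
\begin{itemize}
\item There is no censoring, or $G$ is also of Pareto type. If $\xi_z$ is the index of $Z_1$, Karamata's theorem gives $\int_t^\infty S\sim\xi_zS(t)$ and $\Prob(Y_1>t)\sim(\xi_z/\xi)S(t)$. Both distributions may have atoms.
\item $F$ has a density $f$ with $\gamma_F(x)=(1-F(x))/(xf(x))\to\xi$, and $G$ is any distribution with unbounded support. Then $\Prob(Y_1>t)=\int_t^\infty S(s)/\gamma_F(e^s)\dd s$.
\end{itemize}
Our benchmark is the oracle error
\begin{equation}\label{oracle}
\Delta_n=\min_{1\le k\le n}\Big\{B(k/n)+\frac{\xi}{\sqrt k}\Big\},\qquad B(v)=\sup_{0<u\le v}|h(u)-\xi| .
\end{equation}
A monotone envelope of the bias is customary in this problem \cite{BT,LST}. It keeps the oracle from exploiting an accidental zero of the bias. If $|h-\xi|$ is monotone, $\Delta_n^2$ is within a factor $2$ of the minimum over $k$ of the asymptotic mean squared error $(h(k/n)-\xi)^2+\xi^2/k$.

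For complete data there are two kinds of guarantees. When the bias is asymptotically a power, the optimal $k$ can be estimated and the rate $\Delta_n$ is attained \cite{HW,DK,DHPV}. Without such structure, the known bounds lose an unbounded factor at every sample size. Grama and Spokoiny \cite{GS} lose a power of $\log n$. For a bias bounded by a multiple of $v^\varrho$ with $\varrho>0$ unknown, Carpentier and Kim \cite{CK} and Boucheron and Thomas \cite{BT} obtain the rate $(\log\log n/n)^{\varrho/(1+2\varrho)}$. They also show that the iterated logarithm cannot be removed in the minimax sense. Lederer, Sabourin and Taheri \cite{LST} need only regular variation and lose a factor of order $\sqrt{\log\log n}$. Under censoring, thresholds are commonly chosen by stability heuristics, as in \cite{NGM}. A consistency result for a stability rule appears in \cite{B26}.

The unfavourable distribution in those minimax bounds changes with $n$. In this paper we fix the distribution and determine how often a loss occurs. For $\mathcal N\subset\mathbb N$ and $N\ge2$ let
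\[
\operatorname{dens}_N(\mathcal N)=\frac1{\log N}\sum_{n\in\mathcal N,\ n\le N}\frac1n .
\]
This logarithmic density gives the same weight to each doubling of the sample size. We construct a single estimator $\hat\xi_n=H_{\hat k}$ such that, under \eqref{H}, for all $\eps\in(0,1)$ and $x,N\ge2$,
\begin{equation}\label{main}
\operatorname{dens}_N\big\{n:\ \Prob(|\hat\xi_n-\xi|>x\Delta_n)>\eps\big\}\le\kappa e^{-x^2/\kappa}.
\end{equation}
The constant $\kappa$ depends on $\eps$, and on the model only through $L$. Conversely, for every sequence of estimators there is a Pareto-type $F$ for which, without censoring and with $\eps<1/4$, the lower limit of the left side is at least $e^{-\kappa_0x^2}$ for all $x\ge1$. Here $\kappa_0$ is an absolute constant.

Several ingredients come from earlier work. The trajectories and the flatness principle are those of \cite{BAB20,BAB21}. Comparing estimators across scales is Lepski's method \cite{L}, and critical values that involve the ratio of two scales occur in \cite{LS}. Selecting the last $k$ accepted at a fixed critical value is in the spirit of \cite{GH}. The contrast between fixed-distribution and minimax asymptotics was stressed in \cite{BLZ}. The new element is that a large error forces the bias to rise abruptly and then stall over a much longer range, and that no bias function can do this often.

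Section \ref{sec2} defines the rule, and Section \ref{sec3} derives finite-sample representations. The bound \eqref{main} is proved in Section \ref{sec4} and the converse in Section \ref{sec5}.

\section{Trimmed trajectories for $\xi$}\label{sec2}

\subsection{Trimming as averaging}
Let $s_{b,k}=1+\sum_{j=b+1}^kj^{-1}$. For complete data, the lower-trimmed Hill statistic of \cite{BAB20} is
\[
T_{b,k}=\frac1{b\,s_{b,k}}\sum_{i=1}^b\log\frac{Z_{n-i+1,n}}{Z_{n-k,n}},\qquad 1\le b\le k<n .
\]
The scaled log-spacings are $jH_j-(j-1)H_{j-1}$, so partial summation gives
\begin{equation}\label{trim}
T_{b,k}=H_k+\frac1{s_{b,k}}\sum_{i=b}^{k-1}\frac{H_i-H_k}{i+1}.
\end{equation}
For censored data we \emph{define} $T_{b,k}$ by \eqref{trim}, with $H_i$ from \eqref{hill}.

\begin{remark}
In \cite{BAB21} the trimmed statistic of the $Z_i$ is divided by a single non-censoring proportion, so that the shape of a trajectory depends on the $Z_i$ alone. This does not suffice in general. On $x\ge1$, the pairs of survival functions
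\[
(1-F,\,1-G)=\Big(\frac1x,\ \frac1x\Big)\qquad\text{and}\qquad(1-F,\,1-G)=\Big(\frac{1+x}{2x^2},\ \frac2{1+x}\Big)
\]
give the same law of $Z_1$ and the same limiting proportion $1/2$. For the first pair $h=1$ on $(0,1/2]$, and the optimal $k$ is of order $n$. For the second, $1-h(v)$ is of order $\sqrt v$, and the optimal $k$ is of order $\sqrt n$. In \eqref{trim} the censoring indicators enter at every level of trimming.
\end{remark}

\subsection{Bands and the selection rule}
Put
\[
\lambda(t)=\{1+\log(1+|\log t|)\}^{1/2},\qquad t>0 .
\]
Then $\lambda(st)\le\lambda(s)\lambda(t)$, and $\lambda(t)\le\sqrt t$ for $t\ge1$. Also
\begin{equation}\label{compare}
\lambda(k/b)\le1+\tfrac12\log(k/b)\le s_{b,k}\le1+\log(k/b).
\end{equation}
Fix $c>0$ and one of the two conditions
\begin{align}
|T_{b,k}-H_k|&\le\frac{cH_k}{\sqrt b}&&\text{for all }b\le k&&\text{(plain band)},\label{plain}\\
|T_{b,k}-H_k|&\le\frac{cH_k}{\sqrt b}\,\frac{\lambda(k/b)}{s_{b,k}}&&\text{for all }b\le k&&\text{(narrow band)}.\label{narrow}
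\end{align}
Call $k$ \emph{flat} if the chosen condition holds. The value $k=1$ is always flat. We take
\[
\hat k=\max\{k<n:\ k\text{ is flat}\},\qquad\hat\xi_n=H_{\hat k}.
\]
To treat both bands together, let $\phi(t)=1+\log t$ for the plain band and $\phi(t)=\lambda(t)$ for the narrow band, $t\ge1$.

The plain band has the usual pointwise width. Even for exact Pareto data, the Hill plot $b\mapsto H_b$ leaves it with probability tending to one as $k\to\infty$, by the law of the iterated logarithm. In the trimmed trajectory, the factor $1/s_{b,k}$ damps these excursions. This is why $c$ need not grow with $n$.

\section{Finite-sample representations}\label{sec3}

Replacing $Z_i$ by $Z_i^{1/\xi}$ changes neither $\hat k$ nor $L$. In this section we therefore assume \eqref{H} with $\xi=1$. Then $0\le h\le L$ and $B\le L$. The letter $\kappa$ denotes constants that depend only on $c$, $L$ and $\eps$.

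On an enlarged probability space there are two uniform samples $(U_i)$ and $(U_i')$ such that $\{\log Z_i>t\}=\{U_i<S(t)\}$ for $t\ge0$, and $Y_i=Q(U_i')$. The two samples are dependent, but we use only their marginal laws. Write
\begin{gather*}
\nu(y)=\#\{i:nU_i<y\},\qquad\psi(x)=\sup_{x\le y\le n}\Big|\frac{\nu(y)}y-1\Big|,\qquad\mu(x)=x\,h(x/n),\\
\sigma_j=nU'_{j+1,n},\qquad\eta_j=|\sigma_j-j|+\int_0^{\sigma_j}\psi(x)\dd x .
\end{gather*}
Then
\[
jH_j=\int_{Q(\sigma_j/n)}^\infty\nu(nS(t))\dd t,\qquad\mu(x)=\int_{Q(x/n)}^\infty nS(t)\dd t .
\]
So $\mu$ is non-decreasing with $\mu(0+)=0$. It is the distribution function of the image of $nS(t)\dd t$ under $t\mapsto n\Prob(Y_1>t)$. Since $S(t)\ge\Prob(Y_1>t)$ and $\psi$ is non-increasing,
\begin{equation}\label{rep}
|jH_j-\mu(\sigma_j)|\le\int_{(0,\sigma_j]}\psi\dd\mu\le\sup_{v\le\sigma_j/n}h(v)\int_0^{\sigma_j}\psi(x)\dd x .
\end{equation}
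The second inequality holds because the upper level sets of $\psi$ are intervals starting at $0$. It follows that
\begin{equation}\label{rep2}
|H_j-1|\le B(\sigma_j/n)+\{1+2B(\sigma_j/n)\}\frac{\eta_j}j,\qquad H_j\le L\Big(1+\frac{2\eta_j}j\Big).
\end{equation}

The next lemma controls $\eta_j$. What matters in part (ii) is that $A$ does not depend on $\eps$.

\begin{lemma}\label{noise}
There is an absolute constant $A$, and for each $\eps\in(0,1)$ a constant $M=M(\eps)$, such that for all $n\ge2$ and $a\ge1$ each of the following holds with probability at least $1-\eps$.
\begin{enumerate}
\item[(i)] $\eta_j\le M\sqrt j\,\lambda(j/a)$ for all $j<n$.
\item[(ii)] If $M^2\le a<n$, some integer $k\in[a/M,a]$ satisfies $\eta_j\le A\sqrt j\,\lambda(k/j)$ for all $j\le k$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: independent blocks.} By R\'enyi's representation, $-\log U_{j,n}=\sum_{i=j}^nE_i/i$ with independent standard exponential $E_i$. For $r\ge0$ let
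\[
\chi_r=\max_{2^r\le j<2^{r+1}}\Big|\sum_{j\le i<2^{r+1},\ i\le n}\frac{E_i-1}i\Big| .
\]
The coefficients in a block are at most $2^{-r}$, and so is the sum of their squares. The sub-gamma bound \cite[Section 2.4]{BLM} and Doob's inequality give
\[
\Prob\big(\chi_r>\sqrt{2^{1-r}z}+2^{-r}z\big)\le2e^{-z},\qquad z>0 .
\]
Let $\zeta_r$ be the least $z\ge1$ with $\chi_r\le\sqrt{2^{1-r}z}+2^{-r}z$. The $\zeta_r$ are independent, and $\Prob(\zeta_r>z)\le2e^{-z}$ for $z\ge1$. Define $\zeta_r'$ in the same way from $(U_i')$, and put $\zeta_r^*=\max\{\zeta_r,\zeta_r'\}$. For $1\le x\le n$ let
\[
D(x)=\frac1x+\max_{x\le j\le n}\max\Big\{\Big|\log\frac{nU_{j,n}}j\Big|,\Big|\log\frac{nU'_{j,n}}j\Big|\Big\}.
\]
As $|\sum_{i=j}^ni^{-1}-\log(n/j)|\le1/j$, we have
\begin{equation}\label{D}
D(x)\le3\sum_{r:\,2^{r+1}>x}2^{-r/2}\Big(\sqrt{\zeta_r^*}+2^{-r/2}\zeta_r^*\Big).
\end{equation}
Let $\Omega_a$ be the event that $\zeta_r^*\le M_1\lambda(2^r/a)^2$ for all $r\ge0$. Its complement has probability at most $4e^{-M_1}\sum_r(1+|\log(2^r/a)|)^{-M_1}$. Fix $M_1=M_1(\eps)$ so that this is at most $\eps/3$ for every $a$.

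\emph{Step 2: from $D$ to $\eta_j$.} On $\Omega_1$, \eqref{D} shows that $D(1)$ is bounded by a constant and that $D(x)\le1/2$ for $x\ge J$. Both this constant and $J\ge2$ depend only on $\eps$.

If $i=\nu(y)\ge1$, then $nU_{i,n}<y\le nU_{i+1,n}$, with $U_{n+1,n}=1$, and so $|\log(y/i)|\le D(i)$. If $\nu(y)=0$, then $y\le e^{D(1)}$. Hence $\psi\le e^{D(1)}$ everywhere. Once $y$ exceeds a constant depending on $\eps$, we have $i\ge J$, so that $i\ge y/2$ and $\psi(y)\le2D(y/2)$. Similarly $|\log(\sigma_j/j)|\le D(j)$, which for $j\ge J$ gives $\sigma_j\le2j$ and $|\sigma_j-j|\le2jD(j)$. Altogether, with $M_2=M_2(\eps)$,
\[
\eta_j\le M_2+8\int_1^jD(x)\dd x\qquad\text{for all }j<n\text{ on }\Omega_1 .
\]
Now insert \eqref{D} and use the submultiplicativity of $\lambda$. On $\Omega_1$, if for some $\theta$ and $a$
\begin{equation}\label{theta}
\sqrt{\zeta_r^*}+2^{-r/2}\zeta_r^*\le\theta\lambda(2^r/a)\quad\text{for all }r\ge0,
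\end{equation}
then, with an absolute constant $A_1$,
\begin{equation}\label{eta}
\eta_j\le M_2+A_1\theta\sqrt j\,\lambda(j/a)\quad\text{for all }j<n .
\end{equation}
On $\Omega_1\cap\Omega_a$, \eqref{theta} holds with $\theta$ depending only on $M_1$. This proves (i).

\emph{Step 3: a scale with little noise.} Take $m$ integers $i$, at mutual distances greater than $2g$, with $2^i\in[a/M,a]$. Given $m$ and $g$, this is possible for large $M$. For each of them, the event
\[
\{\zeta_r\le4\lambda(2^{r-i})^2\text{ for all }r\text{ with }|r-i|\le g\}
\]
fails with probability at most $2e^{-4}\sum_{d\in\mathbb Z}(1+|d|\log2)^{-4}<1/10$. These $m$ events are independent, and the same is true for $\zeta'$. Choose $m=m(\eps)$ so that, with probability at least $1-\eps/3$, fewer than half of the events fail for each of the two samples. Then some $i$ succeeds for both.

Next choose $g=g(\eps)$ so that $4me^{-4}\sum_{|d|>g}(1+|d|\log2)^{-4}\le\eps/3$. This covers all $r$ with $|r-i|>g$. Thus, with probability at least $1-\eps$, the event $\Omega_1$ occurs and some $k=2^i\in[a/M,a]$ has $\zeta_r^*\le4\lambda(2^r/k)^2$ for all $r$.

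Since $k\ge M$, we may take $M$ so large that $\lambda(k)\ge M_2$ and $\lambda(k)\ge M_1\sup_r2^{-r/2}\lambda(2^r)^3$. On $\Omega_1$ we then have $2^{-r/2}\zeta_r^*\le\lambda(k)/\lambda(2^r)\le\lambda(2^r/k)$. So \eqref{theta} holds with $\theta=3$ and with $k$ in place of $a$. Finally $M_2\le\lambda(k)\le\sqrt j\,\lambda(k/j)$, and \eqref{eta} gives (ii) with $A=1+3A_1$.
\end{proof}

Put $c_0=8(1+3A)$, an absolute constant, and $K=\Delta_n^{-2}$. Any minimizer in \eqref{oracle} is at least $K$, so
\begin{equation}\label{K}
K\le n,\qquad B(K/n)\le K^{-1/2}.
\end{equation}
We first show that the rule does not select too few observations.

\begin{proposition}\label{early}
If $c\ge c_0$, then $\Prob(\hat k\ge K/\kappa)\ge1-\eps$.
\end{proposition}

\begin{proof}
Take $M\ge c_0^2$ in Lemma \ref{noise}. If $K<2M^2$, the claim follows from $\hat k\ge1$. Otherwise let $k$ be given by part (ii) with $a=K/2$. Then $k\ge M$, and $\sigma_j\le\sigma_k\le2k\le K$ for $j\le k$. By \eqref{rep2} and \eqref{K},
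\[
|H_j-1|\le(1+3A)\frac{\lambda(k/j)}{\sqrt j},\qquad j\le k .
\]
In particular $H_k\ge1/2$. Since $\sum_{i\ge b}i^{-1/2}(i+1)^{-1}\le2b^{-1/2}$,
\[
\Big|\sum_{i=b}^{k-1}\frac{H_i-H_k}{i+1}\Big|\le4(1+3A)\frac{\lambda(k/b)}{\sqrt b}\le c_0H_k\frac{\lambda(k/b)}{\sqrt b}.
\]
By \eqref{trim} and \eqref{compare}, $k$ is flat for either band. Hence $\hat k\ge K/(2M)$.
\end{proof}

Conversely, flatness ties $H_k$ to a smoothed population Hill plot at all higher thresholds. Let
\[
\bar h(v)=\frac1{\log2}\int_{v/2}^vh(u)\frac{\dd u}u .
\]
This function takes values in $[0,L]$ and is Lipschitz in $\log v$ with constant $L/\log2$, however irregular $h$ may be.

\begin{proposition}\label{flat}
Let $a\ge1$. With probability at least $1-\eps$, every flat $k\ge a$ satisfies
\begin{equation}\label{key}
|H_k-\bar h(x/n)|\le\kappa\,\frac{\phi(k/x)+\lambda(x/a)}{\sqrt x}\qquad\text{for all real }x\in[a,k].
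\end{equation}
\end{proposition}

\begin{proof}
Work on the event of Lemma \ref{noise}(i). For $k\ge a$ we have $\eta_k\le Mk$, so $H_k\le\kappa$ by \eqref{rep2}. This settles the case $x<2$.

For $x\ge2$ put $b=\lfloor x/2\rfloor\ge x/4$. Consider the averaged Hill estimator, of the kind studied in \cite{RS},
\[
\bar H_b=\frac1{w_b}\sum_{i=b}^{2b-1}\frac{H_i}{i+1},\qquad w_b=\sum_{i=b}^{2b-1}\frac1{i+1}.
\]
Here $w_b\ge1/2$ and $|w_b-\log2|\le1/b$. Subtracting the sums in \eqref{trim} at $b$ and at $2b$, flatness gives
\begin{equation}\label{a}
|\bar H_b-H_k|\le4cH_k\,\phi(k/b)/\sqrt b .
\end{equation}
Let $\delta=1/b+\max_{b\le i<2b}\eta_i/i$, so that $\delta\le\kappa\lambda(b/a)/\sqrt b$. We claim that
\begin{equation}\label{b}
|\bar H_b-\bar h(2b/n)|\le\kappa\delta .
\end{equation}
For $\delta>1/2$ this follows from the second bound in \eqref{rep2}. Let $\delta\le1/2$. By \eqref{rep}, $|H_i-\mu(\sigma_i)/i|\le L\delta$ for $b\le i<2b$. Moreover $|\sigma_i-y|\le\delta y$ for $y\in[i,i+1]$. As $\mu$ is monotone, the sum $\sum_{i=b}^{2b-1}\mu(\sigma_i)/(i(i+1))$ lies between the two numbers
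\[
\int_b^{2b}\frac{\mu((1\pm\delta)y)}{y^2}\dd y=(1\pm\delta)(\log2)\,\bar h\big(2(1\pm\delta)b/n\big).
\]
The Lipschitz property of $\bar h$ now yields \eqref{b}, and also $|\bar h(2b/n)-\bar h(x/n)|\le\kappa/x$. Since $\phi$ and $\lambda$ are submultiplicative, these bounds and \eqref{a} imply \eqref{key}.
\end{proof}

\section{Adaptive choice of $k$ when estimating $\xi$}\label{sec4}

We now describe the sample sizes at which a loss can occur. Let
\[
\bar B(v)=\sup_{0<u\le v}|\bar h(u)-\xi|,\qquad u_n=\max\{u\in(0,1]:\ nu\bar B(u)^2\le\xi^2\}.
\]
The function $\bar B$ is continuous and non-decreasing, and $\bar B\le B$. If $u_n<1$, then $nu_n\bar B(u_n)^2=\xi^2$. We say that $n$ \emph{meets a plateau of length} $R\ge2$ if
\begin{equation}\label{plateau}
e^Ru_n\le1,\qquad\bar B(R^3u_n)\ge2\bar B(u_n),\qquad\bar B(e^Ru_n)\le R^3\bar B(u_n).
\end{equation}
In words, the bias doubles soon after the balance point $u_n$ and then grows little over a much longer range. Let $R_n$ be the supremum of all such $R$, and let $R_n=1$ if there is none. The numbers $R_n$ are deterministic, and they are rarely large.

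\begin{lemma}\label{rare}
Under \eqref{H} there is a constant $\kappa$, depending only on $L$, such that
\[
\operatorname{dens}_N\{n:R_n>R\}\le\kappa\,\frac{\log^2R}R\qquad\text{for all }R,N\ge2 .
\]
\end{lemma}

\begin{proof}
Take $\xi=1$. For $i\ge1$ let $\mathcal N_i$ be the set of $n$ that meet a plateau of some length in $[2^i,2^{i+1})$. Put $q=8^{i+1}$ and $\beta_n=\bar B(u_n)$. For $n<n'$ in $\mathcal N_i$,
\[
\frac{n'}n=\frac{u_n}{u_{n'}}\Big(\frac{\beta_n}{\beta_{n'}}\Big)^2,
\]
and both factors are at least $1$. We apply \eqref{plateau} at $n'$ in two ways.
\begin{itemize}
\item If $n'/n\le\exp(2^i)$, then $u_n\le\exp(2^i)u_{n'}$, and so $\beta_n\le q\beta_{n'}$.
\item If $n'/n\ge4q$, then $\beta_n\ge2\beta_{n'}$. Indeed, otherwise $u_n\ge qu_{n'}$, and the doubling condition gives $\beta_n\ge2\beta_{n'}$ after all.
\end{itemize}
Consider a window $[z,z\exp(2^i)]$. An increasing sequence of points of $\mathcal N_i$ in this window, with successive ratios at least $4q$, has at most $1+\log_2q=3i+4$ terms. Choosing such a sequence greedily, we cover the part of $\mathcal N_i$ in the window by at most $3i+4$ intervals $[n,4qn)$. The sum of reciprocals over one such interval is at most $1+\log(4q)$. So each window contributes at most $\kappa i^2$.

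If $\mathcal N_i$ contains some $n\le N$, then $2^i\le\log(1/u_n)\le\log(L^2N)$. In that case $[1,N]$ is covered by at most $\kappa2^{-i}\log N$ windows. Hence $\operatorname{dens}_N(\mathcal N_i)\le\kappa i^22^{-i}$ for every $i$. Summing over all $i$ with $2^{i+1}>R$ completes the proof.
\end{proof}

We can now state the main result. Besides $\Delta_n$ it involves the penalized oracle error
\[
\Delta_n^\phi=\min_{1\le k\le n}\Big\{B(k/n)+\frac{\xi\,\phi(n/k)}{\sqrt k}\Big\}.
\]

\begin{theorem}\label{upper}
Assume \eqref{H}, and let $c\ge c_0$ and $\eps\in(0,1)$. There is a constant $\kappa$, depending only on $c$, $L$ and $\eps$, with the following properties.
\begin{enumerate}
\item[(a)] For every $n\ge2$, with probability at least $1-\eps$,
\[
|\hat\xi_n-\xi|\le\kappa\min\big\{\phi(e^{R_n})\,\Delta_n,\ \Delta_n^\phi\big\}.
\]
\item[(b)] For all $x,N\ge2$,
\[
\operatorname{dens}_N\big\{n\ge2:\Prob(|\hat\xi_n-\xi|>x\Delta_n)>\eps\big\}\le
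\begin{cases}\kappa e^{-x^2/\kappa}&\text{for the band \eqref{narrow}},\\ \kappa x^{-1}\log^2x&\text{for the band \eqref{plain}}.\end{cases}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\xi=1$. We use Proposition \ref{early} once, and Proposition \ref{flat} for three deterministic values of $a$, each time with $\eps/4$ in place of $\eps$. We argue on the intersection of the four events.

By Proposition \ref{early}, $\hat k\ge a_0=\max\{1,K/\kappa\}$. Apply \eqref{key} with $a=a_0$ and $x=k=\hat k$. Since $\lambda(t)\le\sqrt t$ for $t\ge1$,
\begin{equation}\label{under}
|\hat\xi_n-1|\le\bar B(\hat k/n)+\kappa a_0^{-1/2}\le\bar B(\hat k/n)+\kappa\Delta_n .
\end{equation}

Let $k'$ attain the minimum in $\Delta_n^\phi$, and note that $\Delta_n\le\Delta_n^\phi$. If $\hat k\le k'$, then \eqref{under} gives $|\hat\xi_n-1|\le\kappa\Delta_n^\phi$. If $\hat k>k'$, the same bound follows from \eqref{key} with $a=x=k'$. This proves the second bound in (a).

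For the first bound we may assume $K\ge1$, since otherwise $\bar B\le L\le L\Delta_n$ and \eqref{under} suffices. Put $k_n=nu_n$ and $d=k_n^{-1/2}$. By \eqref{K} we have $k_n\ge K$, so
\[
\bar B(u_n)\le d\le\Delta_n .
\]
If $\hat k\le k_n$, then \eqref{under} again suffices. Suppose that $\hat k>k_n$. Then $u_n<1$ and $\bar B(u_n)=d$. Let $R=\log(\hat k/k_n)$. By \eqref{key} with $a=k_n$,
\begin{equation}\label{over}
|\hat\xi_n-\bar h(v)|\le\Phi\,d\sqrt{u_n/v}\quad\text{for }u_n\le v\le e^Ru_n,\qquad\text{where }\Phi=\kappa\phi(e^R).
\end{equation}
Taking first $v=u_n$ and then an arbitrary $v$, we obtain
\begin{equation}\label{over2}
|\hat\xi_n-1|\le(1+\Phi)d,\qquad\bar B(e^Ru_n)\le(1+2\Phi)d .
\end{equation}
As $\Phi\le\kappa(1+R)$, there is $R_0\ge2$, depending only on $c$, $L$ and $\eps$, such that
\[
\max\{1+2\Phi,\Phi^2\}\le R^3\le e^R\qquad\text{whenever }R\ge R_0 .
\]
If $R<R_0$, then \eqref{over2} bounds the error by $\kappa\Delta_n$. If $|\hat\xi_n-1|<3d$, there is nothing to prove. In the remaining case, \eqref{over} at $v=R^3u_n$ gives $|\bar h(R^3u_n)-1|\ge3d-d=2d$. Together with \eqref{over2} and $e^Ru_n=\hat k/n\le1$, this is \eqref{plateau}. Therefore $R\le R_n$, and \eqref{over2} gives $|\hat\xi_n-1|\le\kappa\phi(e^{R_n})\Delta_n$. This proves (a).

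By (a), the set in (b) is contained in $\{n:\kappa\phi(e^{R_n})>x\}$. We have $\phi(e^R)=\{1+\log(1+R)\}^{1/2}$ for the narrow band and $\phi(e^R)=1+R$ for the plain band. So Lemma \ref{rare} gives (b) for large $x$. For bounded $x$ it holds after enlarging $\kappa$, because $\operatorname{dens}_N\le3$.
\end{proof}

\begin{remark}
Let $x_n\to\infty$ arbitrarily slowly. By Lemma \ref{rare}, the set $\{n:\phi(e^{R_n})\le\sqrt{x_n}\}$ has logarithmic density one. Along this set, Theorem \ref{upper}(a) gives $\Prob(|\hat\xi_n-\xi|>x_n\Delta_n)\to0$. The estimator depends neither on $(x_n)$ nor on $\eps$.
\end{remark}

\noindent{\bf Examples.} Throughout, $c\ge c_0$. In the first two examples, $G$ is any Pareto-type distribution or there is no censoring. When $F$ has a density as in the introduction, $h(v)=\E[\gamma_F(e^{Y_1})\mid Y_1>Q(v)]$ for small $v$.

\smallskip\noindent
1. Suppose that $\gamma_F-\xi$ is ultimately of one sign and regularly varying with index $-\beta<0$, as for the Burr and Fr\'echet distributions. By Karamata's theorem, $h-\xi$, $\bar h-\xi$ and $\bar B$ are regularly varying at $0$ with index $\varrho=\beta\xi_z$. Potter's bounds and monotonicity show that $\bar B(e^Ru)/\bar B(u)$ is at least a constant times $e^{\varrho R/2}$ whenever $e^Ru\le1$. So $(R_n)$ is bounded, and $\hat\xi_n-\xi=O_{\Prob}(\Delta_n)$ along \emph{all} sample sizes.

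\smallskip\noindent
2. For a log-gamma distribution with shape parameter different from $1$, $\bar B(v)$ is asymptotically a positive constant times $1/\log(1/v)$. Hence $\bar B(R^3u_n)/\bar B(u_n)\to1$ uniformly in $2\le R\le\log(1/u_n)$. So $R_n=1$ for large $n$, and again $\hat\xi_n-\xi=O_{\Prob}(\Delta_n)$.

\smallskip\noindent
3. Suppose only that $B(v)\le b_0\xi v^\varrho$ on $(0,1]$ for some $b_0,\varrho>0$. Then $L\le1+b_0$. For the narrow band, the bound through $\Delta_n^\phi$ gives
\[
\hat\xi_n/\xi-1=O_{\Prob}\big((\log\log n/n)^{\varrho/(1+2\varrho)}\big)
\]
uniformly over this class. This is the adaptive minimax rate of \cite{CK,BT}. For each member of the class, part (b) gives the rate $n^{-\varrho/(1+2\varrho)}$ outside a set of arbitrarily small logarithmic density.

\section{Exceptional sample sizes cannot be avoided}\label{sec5}

We show that the bound for the narrow band in Theorem \ref{upper}(b) is optimal up to its constants. Each stage of the construction hides a change of the tail index at one of many possible scales, as in the minimax bounds of \cite{CK,BT}. The stages are then nested inside one distribution.

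\begin{theorem}\label{lower}
There is an absolute constant $\kappa_0$ with the following property. For every sequence of estimators $\tilde\xi_n$ based on complete samples, there is a Pareto-type distribution with $L=1$ and monotone bias $|h-\xi|$ such that, for all $x\ge1$,
\[
\liminf_{N\to\infty}\operatorname{dens}_N\big\{n:\ \Prob(|\tilde\xi_n-\xi|>x\Delta_n)\ge1/4\big\}\ge e^{-\kappa_0x^2}.
\]
\end{theorem}

\begin{proof}
For a non-increasing function $\gamma:(0,1]\to[1,2]$, let $P_\gamma$ be the law of $\log X=\int_U^1\gamma(v)\dd v/v$, with $U$ uniform. Then $X$ is of Pareto type with $\xi=\gamma(0+)$, and $h(v)=v^{-1}\int_0^{\min\{v,1\}}\gamma$. So $L=1$ and the bias is monotone. The hazard rate of $P_\gamma$ at the level with tail probability $v$ is $1/\gamma(v)$.

For $i\ge1$ define $y_i\ge1$ by letting $y_i^2-1$ be the exponent of the highest power of $100$ dividing $i$. Starting from $a_1=d_0=1$, put
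\[
m_i=\lceil150e^{4y_i^2}\rceil,\qquad a_{i+1}=4^{-m_i}a_i,\qquad d_i=4^{-m_i}d_{i-1},\qquad n_i=\frac1{a_id_i^2}.
\]
Since $e^4<100$, the sum $m_1+\dots+m_i$ is at most a constant times $i$. Hence $\log n_i\le A_2i$ for an absolute constant $A_2$. The blocks of integers $I_i=[n_i,2n_i)$ are disjoint. We construct non-increasing functions $\gamma_i$, with $\gamma_1\equiv1$, such that $\gamma_i$ equals a constant $\xi_i\ge1$ on $(0,a_i]$.

\emph{Step 1: the candidates at stage $i$.} Write $y=y_i$ and $m=m_i$. Let $\gamma_{i,0}=\gamma_i$ and
\[
\gamma_{i,l}=\gamma_i+\delta_l\,1_{(0,4^{-l}a_i]},\qquad\delta_l=y2^ld_i,\qquad l=1,\dots,m .
\]
Note that $\delta_l\le y2^{-m}d_{i-1}\le d_{i-1}/4$. Denote the corresponding laws by $P_0,\dots,P_m$, and put $s_l=\delta_l/\xi_i\le1/4$. Let $t_l$ be the level with tail probability $4^{-l}a_i$ under $P_0$. The density $1+g_l$ of $P_l$ with respect to $P_0$ equals $1$ up to $t_l$, and
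\[
1+g_l(t)=\frac1{1+s_l}\exp\Big\{\frac{s_l}{1+s_l}\,\frac{t-t_l}{\xi_i}\Big\},\qquad t>t_l .
\]
For $l\le l'$, direct integration gives
\[
0\le\int g_lg_{l'}\dd P_0=4^{-l'}a_i\,4^{(l'-l)s_l/(1+s_l)}\frac{s_ls_{l'}}{1-s_ls_{l'}}\le\frac{2y^2}{n_i}\,2^{-(l'-l)/2}.
\]
For $n\in I_i$, the $\chi^2$ divergence of the mixture $m^{-1}\sum_{l=1}^mP_l^{\otimes n}$ from $P_0^{\otimes n}$ is therefore at most
\[
\frac1{m^2}\sum_{l,l'=1}^m\big\{\exp(4y^22^{-|l-l'|/2})-1\big\}\le\frac{e^{4y^2}}m\sum_{r\in\mathbb Z}2^{-|r|/2}\le\frac1{25}.
\]
So their total variation distance is at most $1/10$.

\emph{Step 2: the choice of a candidate.} We call $\{\tilde\xi_n>\xi_i+yd_i\}$ a failure under $P_0$, and its complement a failure under each $P_l$ with $l\ge1$. For each $n\in I_i$, the failure probabilities under $P_0$ and under the mixture add up to at least $0.9$. Averaging over $n$, we find $l\in\{0,\dots,m\}$ whose mean failure probability over $I_i$ is at least $0.45$. The set $J_i\subset I_i$ on which this failure probability is at least $1/3$ then contains at least one sixth of $I_i$. Thus
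\begin{equation}\label{mass}
\sum_{n\in J_i}\frac1n\ge\frac1{12}.
\end{equation}
Set $\gamma_{i+1}=\gamma_{i,l}$. This function equals a constant $\xi_{i+1}$ on $(0,4^{-l}a_i]$, which contains $(0,a_{i+1}]$. A failure implies $|\tilde\xi_n-\xi_{i+1}|\ge y_i2^{l-1}d_i$.

\emph{Step 3: the limit distribution.} Let $\gamma=\lim_i\gamma_i$. For $i\ge0$, the stages after the $i$th change the function only on $(0,a_{i+1}]$, and by at most $\sum_{j\ge i}d_j/4\le d_i/3$. In particular $1\le\gamma\le4/3$.

Fix $i\ge1$ and $n\in J_i$. In terms of hazard rates, the Kullback--Leibler divergence of $P_\gamma$ from $P_{\gamma_{i+1}}$ is
\[
\int_0^{a_{i+1}}\Big\{\frac{\gamma(v)}{\xi_{i+1}}-1-\log\frac{\gamma(v)}{\xi_{i+1}}\Big\}\dd v\le\frac{a_{i+1}d_i^2}2=\frac{4^{-m_i}}{2n_i}.
\]
By Pinsker's inequality, the laws of the two samples of size $n$ are within $2^{-m_i}<1/12$ in total variation. So the failure has probability at least $1/4$ under $P_\gamma$.

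With $l$ chosen at stage $i$, take the integer $k=4^{-l}d_i^{-2}$ in \eqref{oracle}. Then $k/n\le4^{-l}a_i$, so $B(k/n)\le d_i$ and $\Delta_n\le3\cdot2^ld_i$. If $y_i\ge2$, a failure therefore implies
\[
|\tilde\xi_n-\xi|\ge y_i2^{l-1}d_i-d_i\ge\frac{y_i-2}6\,\Delta_n .
\]

\emph{Step 4: counting.} Given $x\ge1$, let $r=\lfloor(6x+2)^2\rfloor\le64x^2$. If $100^r$ divides $j$, then $(y_j-2)/6>x$, so $J_j$ lies in the set of the theorem. For $2n_i\le N<2n_{i+1}$, \eqref{mass} shows that its density is at least
\[
\frac{\lfloor100^{-r}i\rfloor}{12\{A_2(i+1)+\log2\}}.
\]
This tends to $100^{-r}/(12A_2)$, which is at least $e^{-\kappa_0x^2}$ for a suitable $\kappa_0$.
\end{proof}

\begin{remark}
The distribution in Theorem \ref{lower} does not depend on $x$. Hence no estimator has error $O_{\Prob}(\Delta_n)$ along all sample sizes for every Pareto-type distribution. Moreover, for every $x$ the exceptional set contains a sixth of infinitely many blocks $[n_i,2n_i)$. Logarithmic density therefore cannot be replaced by ordinary upper density in Theorem \ref{upper}(b).
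\end{remark}

\section{Conclusion}

Flatness of the lower-trimmed trajectories is enough to select the threshold under the first-order condition \eqref{H} alone, for complete and for censored data. With the narrow band and $c\ge c_0$, the loss against the oracle error \eqref{oracle} exceeds $x$ only on a set of sample sizes whose logarithmic density has a Gaussian tail in $x$. This order is the best possible, and the adaptive minimax rate is retained at every sample size.

The bounds hold in probability and up to constants. We have not bounded the mean squared error itself, and we make no claim about the minimum-variance rule of \cite{BAB20,BAB21}. The value of $c_0$ given by the proof is conservative, so the band still needs to be calibrated for small samples. Since Lemma \ref{rare} uses only that $\bar B$ is bounded, continuous and monotone, it may also be of use for bias-reduced kernels and for extreme quantiles.

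\end{document}
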